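\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage[small,bf]{caption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newfloat{Algorithm}{hbtp}{lop}[section]
\newcommand{\E}{{\bf E}}
\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\allowdisplaybreaks

\begin{document}

\title{Linear-time PTAS for fixed $k$: all approximately symmetric Bregman divergences, and $k$-means without randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $D^2$-sampling PTAS for clustering $n$ points of $\R^d$ with $k$ centers assumes four things about the distance measure: the centroid property, approximate symmetry, an approximate triangle inequality, and a sampling property.
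We show that, given the first, the other three are equivalent.
For fixed $\beta\in(0,1]$, every $\beta$-approximately symmetric measure with the centroid property that can be evaluated in $O(d)$ time admits a randomized $(1+\eps)$-approximation in time $nd\cdot 2^{\tilde O(k/\eps^{1/\beta})}$.
Under Gap-ETH, this exponent is optimal up to a logarithmic factor for every rational $\beta$, already for the density power divergence.
The analysis also gives a \emph{deterministic} $(1+\eps)$-approximation for Euclidean $k$-means in time $O(ndk/\eps)+n\cdot 2^{\tilde O(k/\eps)}$.
The previous deterministic bound in high dimension was $2^{k^2/\eps^{O(1)}}\mathrm{poly}(nd)$.
\end{abstract}

\section{Introduction}

Jaiswal, Kumar, and Yadav~\cite{jky} showed that the $D^2$-sampling algorithm of Jaiswal, Kumar, and Sen~\cite{jks} finds a $(1+\eps)$-approximation for $k$-means in time $nd\cdot 2^{\tilde O(k/\eps)}$.\footnote{Throughout, $\tilde O(x)$ means $O(x\log(2k/\eps))$. Hidden constants may depend on the symmetry parameter $\beta$.}
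Their theorem covers any distance measure with four listed properties.
One of these simply postulates that a small random sample locates the center of a cluster.
This leaves three questions.
Which distance measures does the method apply to?
What is the true running time for them?
Is the randomness needed?
We answer the first two for measures with the centroid property (the second under Gap-ETH and up to a logarithm in the exponent), and the third for $k$-means.

\paragraph{Generalized $k$-median problem and $k$-means}
Fix a convex set $\X\subseteq\R^d$ and a function $D:\X\times\X\to[0,\infty)$.
The input is a multiset $P$ of $n$ points of $\X$ and an integer $k$.
The goal is a set $C\subseteq\X$ of at most $k$ centers minimizing
\[
\Delta(P,C)=\sum_{p\in P}D(p,C),\qquad\text{where } D(p,C)=\min_{c\in C}D(p,c).
\]
The main examples are the \emph{Bregman divergences}
$D(p,c)=\phi(p)-\phi(c)-\langle\nabla\phi(c),p-c\rangle$
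of differentiable convex functions $\phi$.
The choice $\phi(x)=\|x\|^2$ gives $k$-means.
For $0<\beta\le1$, the choice $\phi(x)=\sum_i x_i^{1+\beta}$ on $[0,\infty)^d$ gives
\begin{equation}\label{eq:power}
D_\beta(p,c)=\sum_{i=1}^d\Big(p_i^{1+\beta}+\beta c_i^{1+\beta}-(1+\beta)\,p_ic_i^{\beta}\Big).
\end{equation}
Up to scaling, this is the \emph{density power divergence} of robust statistics~\cite{bhhj}.

\paragraph{Related work}
Sampling algorithms for $k$-means rest on a lemma of Inaba, Katoh, and Imai~\cite{iki}: the mean of $O(1/\eps)$ random points of a cluster is likely to be a $(1+\eps)$-approximate center.
Kumar, Sabharwal, and Sen~\cite{kss} obtained linear time for fixed $k$ and $\eps$.
Feldman, Monemizadeh, and Sohler~\cite{fms} obtained $O(nkd)+d\cdot\mathrm{poly}(k/\eps)+2^{\tilde O(k/\eps)}$.
Ackermann, Bl\"omer, and Sohler~\cite{abs} took the conclusion of the sampling lemma as an axiom.
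They verified it for \emph{$\mu$-similar} Bregman divergences, which are those within a constant factor of a positive definite quadratic form in $p-c$.
These are also the examples treated in~\cite{jks}, and the survey~\cite{blss} names them as the largest class of Bregman divergences with known approximation algorithms.
For $\beta<1$, the divergence $D_\beta$ is not $\mu$-similar even on the unit cube, since $D_\beta(te_1,0)=t^{1+\beta}$.

All these algorithms are randomized.
Among deterministic ones, Matou\v{s}ek's~\cite{mat} takes time exponential in $d$, and trying all means of small subsets takes time $d\,n^{O(k/\eps)}$.
The best deterministic fixed-parameter bound we know of in high dimension is $2^{k^2/\eps^{O(1)}}\mathrm{poly}(nd)$, due to Cohen-Addad, Saulpic, and Schwiegelshohn~\cite{css}.
On the hardness side, Cohen-Addad, Karthik, Saulpic, and Schwiegelshohn~\cite{ckss} showed that the exponent $k/\eps$ is nearly optimal for $k$-means under a new hypothesis about expanders.
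Karthik and Minzer~\cite{km} proved such a bound under Almost ETH.

\paragraph{Our contributions}
The properties named below are defined in Section~\ref{sec:pre}.
Every Bregman divergence has the centroid property.

\begin{enumerate}
\item \emph{The scope of the method.}
For a measure with the centroid property, approximate symmetry, the approximate triangle inequality, and the sampling property are equivalent (Theorem~\ref{thm:equiv}).
In particular, if $D(p,c)\ge\beta D(c,p)$ for all $p,c$, then $O(\eps^{-1/\beta})$ samples locate a center, in any dimension.
This gives a randomized $(1+\eps)$-approximation in time $nd\cdot2^{\tilde O(k/\eps^{1/\beta})}$ (Theorem~\ref{thm:main}).
It applies to $D_\beta$ on the whole orthant.

\item \emph{A matching lower bound.}
For every rational $\beta\in(0,1]$, Gap-ETH implies that $D_\beta$ requires time $2^{\Omega(k/\eps^{1/\beta})}$ (Theorem~\ref{thm:lower}).
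This holds across the trade-off between $k$ and $\eps$, once $k$ and $1/\eps$ exceed a constant.
So the symmetry parameter, which appears only in constant factors in~\cite{jky}, determines the power of $1/\eps$ in the worst-case exponent.
The case $\beta=1$ is of the kind proved in~\cite{ckss,km}.

\item \emph{Deterministic $k$-means.}
Euclidean $k$-means has a deterministic $(1+\eps)$-approximation in time $O(ndk/\eps)+n\cdot2^{\tilde O(k/\eps)}$ (Theorem~\ref{thm:kmeans}).
This is within the randomized bound of~\cite{jky}.
Compared with~\cite{css}, the exponent is near-optimal and the dependence on the input size is linear.
For other approximately symmetric Bregman divergences, our deterministic bound remains exponential in $d$.
\end{enumerate}

The upper bounds come from one inequality along line segments (Lemma~\ref{lem:segment}).
It lets us build a center one point at a time.
At each step, \emph{any} point of a certain set of noticeable probability will do.
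A random sample hits this set, and so does a deterministic net.

Several ingredients are borrowed.
The search procedure is that of~\cite{jks}, and the split of a cluster into light and heavy points is the central idea of~\cite{jky}.
Building an average point by point is classical in approximation theory~\cite{dgds}, and Sturm~\cite{sturm} uses a similar recursion in spaces of nonpositive curvature.
For convex functions on all of $\R^d$, the links among approximate symmetry, the approximate triangle inequality, and power growth along rays are known from work on the Monge--Amp\`ere equation~\cite{fm,kovm}.
The new part of Theorem~\ref{thm:equiv} concerns sampling.

\paragraph{Organization}
Section~\ref{sec:pre} contains the definitions and two known tools.
Section~\ref{sec:algo} presents and analyzes the algorithm.
Section~\ref{sec:tight} proves the equivalence and the lower bound.
Section~\ref{sec:kmeans} treats $k$-means.

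\section{Preliminaries}\label{sec:pre}

All point sets are finite multisets, and samples are drawn independently with replacement.
We write $\Gamma(P)$ for the mean of $P$, $\Delta(P,c)$ for $\Delta(P,\{c\})$, and $\Delta_k(P)$ for the optimal cost with $k$ centers.
The running times of our algorithms count operations on real numbers.
One evaluation of $D$ is charged $O(d)$ operations.
The following four properties are those of~\cite{jks,jky}, stated for multisets.

\begin{definition}[Centroid property]
For every nonempty $P\subseteq\X$ and every $c\in\X$,
\[
\Delta(P,c)=\Delta(P,\Gamma(P))+|P|\cdot D(\Gamma(P),c).
\]
\end{definition}

This identity implies $D(p,p)=0$ and $\Delta_1(P)=\Delta(P,\Gamma(P))$.
Every Bregman divergence satisfies it, with $\Delta_1(P)=\sum_{p\in P}\phi(p)-|P|\,\phi(\Gamma(P))$; see~\cite{bmdg}.

\begin{definition}[$\beta$-approximate symmetry]
For all $p,c\in\X$, $D(p,c)\ge\beta\cdot D(c,p)$. Here $0<\beta\le1$.
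\end{definition}

\begin{definition}[$\alpha$-approximate triangle inequality]
For all $p,c,x\in\X$, $D(p,x)\le\alpha\,(D(p,c)+D(c,x))$. Here $\alpha\ge1$.
\end{definition}

\begin{definition}[$(f,\gamma,\delta)$-sampling property]
For every nonempty $P\subseteq\X$, a uniform sample $S$ of $f$ points of $P$ satisfies $\Delta(P,\Gamma(S))\le(1+\gamma)\Delta_1(P)$ with probability at least $1-\delta$.
\end{definition}

The divergence $D_\beta$ of (\ref{eq:power}) is $\beta$-approximately symmetric, because the weighted AM--GM inequality gives
\[
D_\beta(p,c)-\beta D_\beta(c,p)=(1+\beta)\sum_i p_i^\beta\Big((1-\beta)p_i+\beta c_i-p_i^{1-\beta}c_i^\beta\Big)\ge0 .
\]

The next two results are needed only for the deterministic algorithms.
Their hidden constants are absolute.

\begin{theorem}[Deterministic nets \cite{cm,bcm}]\label{thm:net}
Given $n$ points of $\R^v$, a probability distribution $\rho$ on them, and $0<\xi\le1/2$, one can deterministically select $(v/\xi)^{O(1)}$ of the points so that every closed halfspace of probability at least $\xi$ contains a selected point.
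The running time is $n\cdot(v/\xi)^{O(v)}$.
\end{theorem}

The usual statement is for the uniform distribution.
To reduce to it, take $\lceil n\rho(p)\rceil$ copies of each point $p$, at most $2n$ in all, and replace $\xi$ by $\xi/3$.

\begin{theorem}[Frequent Directions \cite{glpw}]\label{thm:fd}
Given $A\in\R^{n\times d}$ and integers $\ell>k$, one can deterministically compute in time $O(nd\ell)$ a matrix $B\in\R^{\ell\times d}$ such that every unit vector $x$ satisfies
\[
0\le\|Ax\|^2-\|Bx\|^2\le\|A-A_k\|_F^2/(\ell-k).
\]
Here $A_k$ is a best approximation to $A$ of rank at most $k$.
\end{theorem}

As in~\cite{glpw}, the singular value decomposition of an $O(\ell)\times d$ matrix is charged $O(d\ell^2)$ operations.

\section{Our Algorithm and Analysis}\label{sec:algo}

Throughout this section, $D$ has the centroid property and is $\beta$-approximately symmetric, and $0<\eps\le1$.

\begin{definition}[$D^2$-sampling \cite{av}]
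For a nonempty set of centers $C$ with $\Delta(P,C)>0$, let $\rho_C$ give each $p\in P$ probability $D(p,C)/\Delta(P,C)$.
Let $\rho_\emptyset$ be uniform on $P$.
\end{definition}

The algorithm explores a tree of depth $k$.
At a node with centers $C$, it selects a small set $S$ of input points using $\rho_C$.
It then tries the mean of every $M$-tuple from $S$ as the next center.
The randomized and deterministic versions differ only in how $S$ is selected.
See Algorithm~\ref{alg}.

\begin{Algorithm}[ht]
\centering
\fbox{\begin{minipage}{0.94\textwidth}
{\bf Cluster$(P,k,\eps)$}

\smallskip
\hspace{0.1in} Let $\alpha=\frac{2}{\beta^2}$, \ $\theta=\frac{\beta\eps}{16\alpha}$, \ $M=\Big\lceil\big(\frac{60}{\beta\eps}\big)^{1/\beta}\Big\rceil$, \ $\xi=\frac{\eps\theta^2}{180kM^2}$. Fix any $p_0\in P$.

\smallskip
\hspace{0.1in} Call {\bf Extend}$(0,\emptyset)$ and output the cheapest recorded set.

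\medskip
{\bf Extend$(i,C)$}
\begin{enumerate}
\item[(1)] If $i>0$, record $C$, and return if $i=k$ or $\Delta(P,C)=0$.
\item[(2)] \emph{Randomized version:} let $S$ consist of $M$ batches, each of $\lceil\xi^{-1}\ln(2kM)\rceil$ samples from $\rho_C$.

\emph{Deterministic version:} apply Theorem~\ref{thm:net} to the points $(p,D(p,p_0))\in\R^{d+1}$, $p\in P$, with distribution $\rho_C$ and threshold $\xi$. Let $S\subseteq P$ correspond to the selected points.
\item[(3)] For every $(y_1,\dots,y_M)\in S^M$, call {\bf Extend}$\big(i+1,\ C\cup\{(y_1+\dots+y_M)/M\}\big)$.
\end{enumerate}
\end{minipage}}
\caption{The approximation scheme. Points may repeat within a tuple.}
\label{alg}
\end{Algorithm}

\begin{theorem}[Main Theorem]\label{thm:main}
Fix $\beta\in(0,1]$. Let $D$ have the centroid property and be $\beta$-approximately symmetric, and let $0<\eps\le1$.
\begin{enumerate}
\item[(a)] The randomized version of {\bf Cluster}$(P,k,\eps)$ runs in time $nd\cdot2^{\tilde O(k/\eps^{1/\beta})}$ and returns a $(1+\eps)$-approximation with probability at least $1/2$.
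\item[(b)] If $D$ is a Bregman divergence, the deterministic version returns a $(1+\eps)$-approximation in time $n\cdot(2dk/\eps)^{O(d+k/\eps^{1/\beta})}$.
\end{enumerate}
\end{theorem}

Fix an optimal partition of $P$ into at most $k$ nonempty clusters, so that $\Delta_k(P)$ is the sum of $\Delta_1(O)$ over its clusters $O$.
We say that $C$ \emph{serves} $O$ if $C\ne\emptyset$ and $\Delta(O,C)\le(1+\eps/2)\Delta_1(O)$.
A served cluster stays served when centers are added.

The proof follows a path in the tree along which every new center serves a new cluster.
Lemma~\ref{lem:segment} is the basic inequality.
Lemmas~\ref{lem:step} and~\ref{lem:target} use it to find a good center for any multiset $H$ by hitting $M$ successive target sets, each containing many points of $H$.
Lemmas~\ref{lem:heavy} and~\ref{lem:progress} choose $H$ inside an unserved cluster so that these target sets have probability at least $\xi$.

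\begin{lemma}\label{lem:segment}
For all $x,p,c\in\X$ and every rational $s\in(0,1]$,
\[
D\big((1-s)x+sp,\ c\big)\le(1-s)\,D(x,c)+s\,D(p,c)-(s-s^{1+\beta})\,D(p,x).
\]
\end{lemma}

\begin{proof}
Write $s=a/b$ with positive integers $a\le b$.
Let $z_i=x+\frac ib(p-x)$ and $z=z_a$.
For $2\le i\le b$, the point $z_{i-1}$ is the mean of one copy of $x$ and $i-1$ copies of $z_i$.
The centroid property for this multiset and the center $x$, followed by approximate symmetry, gives
\[
(i-1)D(z_i,x)=D(x,z_{i-1})+(i-1)D(z_i,z_{i-1})+i\,D(z_{i-1},x)\ge(i+\beta)\,D(z_{i-1},x).
\]
Since $1+\beta/i\ge(1+1/i)^\beta$, we get
\[
D(z_{i-1},x)\le\frac{i-1}{i}\Big(\frac{i}{i+1}\Big)^\beta D(z_i,x).
\]
Chaining these inequalities for $i=a+1,\dots,b$ gives $D(z,x)\le\frac ab\big(\frac{a+1}{b+1}\big)^\beta D(p,x)$.
Replacing $(a,b)$ by $(La,Lb)$ and letting $L\to\infty$, we obtain
\begin{equation}\label{eq:contract}
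D(z,x)\le s^{1+\beta}D(p,x).
\end{equation}
Now take $b-a$ copies of $x$ and $a$ copies of $p$. Their mean is $z$.
Subtract the centroid identity for the center $x$ from the one for the center $c$, and divide by $b$. This gives
\[
(1-s)D(x,c)+sD(p,c)-D(z,c)=sD(p,x)-D(z,x).
\]
The lemma now follows from (\ref{eq:contract}).
\end{proof}

For the squared Euclidean distance, with $\beta=1$, the lemma holds with equality.

\begin{corollary}\label{cor:triangle}
For all $x,p,c\in\X$ and every integer $t\ge2$,
\[
D(p,x)\le\frac{D(p,c)+(t-1)\,D(x,c)}{1-t^{-\beta}} .
\]
In particular, $D$ satisfies the $\alpha$-approximate triangle inequality with $\alpha=2/\beta^2$.
\end{corollary}

\begin{proof}
Take $s=1/t$ in Lemma~\ref{lem:segment} and use that the left side is nonnegative.
For the second claim take $t=2$, and use $1-2^{-\beta}\ge\beta/2$ and $D(x,c)\le D(c,x)/\beta$.
\end{proof}

For the next two lemmas, fix a nonempty multiset $H\subseteq\X$, and let $\mu=\Gamma(H)$ and $r=\Delta_1(H)/|H|$.
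For a sequence $y_1,y_2,\ldots\in\X$, put
\[
x_t=\frac{y_1+\dots+y_t}{t},\qquad u_t=t^{1+\beta}D(x_t,\mu),\qquad u_0=0 .
\]
Define functions on $\X$ by $h_1(p)=D(p,\mu)$ and, for $t\ge2$,
\[
h_t(p)=t^\beta(t-1)\,D(x_{t-1},\mu)+t^\beta D(p,\mu)-(t^\beta-1)\,D(p,x_{t-1}).
\]
The function $h_t$ depends only on $H$ and $y_1,\dots,y_{t-1}$.
Finally, let $w_0=1$ and $w_t=1+\beta t^{-1-\beta}$ for $t\ge1$.
Since $\sum_{t\ge1}t^{-1-\beta}\le1+1/\beta$,
\begin{equation}\label{eq:product}
\prod_{t\ge0}w_t\le e^{1+\beta}<7.5 .
\end{equation}

\begin{lemma}\label{lem:step}
Fix $y_1,\dots,y_{t-1}$. Every choice of $y_t\in\X$ satisfies $0\le u_t\le h_t(y_t)$. Moreover,
\[
\frac1{|H|}\sum_{p\in H}h_t(p)\le w_{t-1}u_{t-1}+r .
\]
\end{lemma}

\begin{proof}
Both claims are immediate for $t=1$.
Let $t\ge2$ and $x=x_{t-1}$.
The first claim is Lemma~\ref{lem:segment} with $s=1/t$ and $c=\mu$, multiplied by $t^{1+\beta}$.
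By the centroid property, the average of $D(p,x)$ over $p\in H$ is $r+D(\mu,x)$, which is at least $r+\beta D(x,\mu)$.
So the average of $h_t$ is at most
\[
\big(t^\beta(t-1)-\beta(t^\beta-1)\big)D(x,\mu)+r=\big(t^{1+\beta}-(1+\beta)t^\beta+\beta\big)D(x,\mu)+r .
\]
By convexity, $t^{1+\beta}-(1+\beta)t^\beta\le(t-1)^{1+\beta}$.
Finally, $\big((t-1)^{1+\beta}+\beta\big)D(x,\mu)=w_{t-1}u_{t-1}$.
\end{proof}

Let $U_0=0$ and $U_t=w_{t-1}U_{t-1}+2r$.
By (\ref{eq:product}), $U_t\le15tr$.
The \emph{$t$-th target set} is
\[
G_t=\{p\in\X:\ h_t(p)\le U_t\}.
\]

\begin{lemma}\label{lem:target}
If $y_j\in G_j$ for all $j<t$, then $G_t$ contains at least $|H|/(15t)$ points of $H$.
If $y_j\in G_j$ for all $j\le M$, then $\Delta(H,x_M)\le(1+\eps/4)\Delta_1(H)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:step}, $y_j\in G_j$ implies $u_j\le U_j$.
So, under the first hypothesis, $h_t$ is nonnegative and its average over $H$ is at most $U_t-r$.
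If $r=0$, all of $H$ lies in $G_t$.
Otherwise, Markov's inequality shows that the fraction of $H$ in $G_t$ is at least $r/U_t\ge1/(15t)$.

Under the second hypothesis,
\[
D(\mu,x_M)\le\frac{D(x_M,\mu)}{\beta}\le\frac{U_M}{\beta M^{1+\beta}}\le\frac{15r}{\beta M^\beta}\le\frac{\eps r}{4}.
\]
The centroid property completes the proof.
\end{proof}

Note that the points $y_j$ need not belong to $H$.
This is what allows a net to replace the random sample.

We now choose $H$.
Following~\cite{jky}, we leave the points of a cluster that are unlikely to be sampled with their current centers.
Part~(a) of the next lemma is their estimate.
Part~(b) shows that the remaining points form a noticeable fraction of the cluster.\footnote{The last lemma of~\cite{jky} also needs a bound of this kind. Its coupling yields a uniform point of the heavy part $H$ of a cluster $O$ with probability proportional to $|H|/|O|$, and this factor is omitted there.}

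\begin{lemma}\label{lem:heavy}
Suppose that $C\ne\emptyset$ does not serve $O$.
Let $m=|O|$ and $R=\Delta(O,C)/m$, and let $L=\{p\in O:D(p,C)\le\theta R\}$ and $H=O\setminus L$. Then
\[
\text{(a) }\ \Delta(L,C)\le\frac\eps4\,\Delta_1(O),\qquad\qquad\text{(b) }\ |H|\ge\frac{\theta m}{3M}.
\]
\end{lemma}

\begin{proof}
Let $o=\Gamma(O)$ and $\sigma=\Delta_1(O)/m$.
Take $p\in L$, and let $c\in C$ be its nearest center.
The centroid property, Corollary~\ref{cor:triangle}, and $\alpha\theta\le1/2$ give
\[
R\le\sigma+D(o,c)\le\sigma+\alpha D(o,p)+\alpha D(p,c)\le\sigma+\frac\alpha\beta D(p,o)+\frac R2 .
\]
Summing over $p\in L$ gives $|L|R\le2m\sigma+2(\alpha/\beta)m\sigma\le(4\alpha/\beta)m\sigma$. Therefore
\begin{equation}\label{eq:light}
\Delta(L,C)\le|L|\,\theta R\le\frac\eps4\,m\sigma,
\end{equation}
which is (a).

Suppose that (b) fails.
Then $|L|>m/2$.
So (\ref{eq:light}) gives $\theta R\le\sigma$, and some $p\in L$ has $D(p,o)\le2\sigma$.
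The center $c$ nearest to this $p$ satisfies
\[
D(c,o)\le\alpha\big(D(c,p)+D(p,o)\big)\le\alpha(\sigma/\beta+2\sigma)\le3\alpha\sigma/\beta .
\]
Apply Corollary~\ref{cor:triangle} with $t=M$ to each point of $H$.
Since $M^{-\beta}\le\eps/60$ and $\alpha\theta/\beta=\eps/16$,
\[
\Delta(H,c)\le\frac{\Delta(H,o)+|H|\,M\,D(c,o)}{1-M^{-\beta}}\le\frac{1+\eps/16}{1-\eps/60}\,m\sigma\le\Big(1+\frac\eps4\Big)m\sigma .
\]
Together with (a), this shows that $C$ serves $O$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:progress}
Suppose that $C=\emptyset$ or $\Delta(P,C)>(1+\eps)\Delta_k(P)$.
Then there are an optimal cluster $O$ not served by $C$ and a nonempty $H\subseteq O$ such that:
\begin{enumerate}
\item[(a)] every set containing at least $|H|/(15M)$ points of $H$ has probability at least $\xi$ under $\rho_C$;
\item[(b)] if $\Delta(H,x)\le(1+\eps/4)\Delta_1(H)$, then $C\cup\{x\}$ serves $O$.
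\end{enumerate}
\end{lemma}

\begin{proof}
If $C=\emptyset$, let $H=O$ be a largest cluster.
The probability in (a) is then at least $1/(15Mk)\ge\xi$, and (b) is clear.

Otherwise, the served clusters contribute at most
\[
\Big(1+\frac\eps2\Big)\Delta_k(P)<\frac{1+\eps/2}{1+\eps}\,\Delta(P,C)\le\Big(1-\frac\eps4\Big)\Delta(P,C)
\]
to the cost.
So some unserved cluster $O$ has $\Delta(O,C)\ge\frac{\eps}{4k}\Delta(P,C)$.
Take $m,R,L,H$ from Lemma~\ref{lem:heavy}.
Every $p\in H$ has $D(p,C)>\theta R$, so a set as in (a) has probability at least
\[
\frac{\theta m}{45M^2}\cdot\frac{\theta R}{\Delta(P,C)}=\frac{\theta^2}{45M^2}\cdot\frac{\Delta(O,C)}{\Delta(P,C)}\ge\xi .
\]
For (b), we use $\Delta_1(H)\le\Delta_1(O)$:
\[
\Delta(O,C\cup\{x\})\le\Delta(L,C)+\Delta(H,x)\le\frac\eps4\Delta_1(O)+\Big(1+\frac\eps4\Big)\Delta_1(O).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
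Consider a call {\bf Extend}$(i,C)$ in which $C$ serves at least $i$ clusters. The first call is of this kind.
If $C$ is a $(1+\eps)$-approximation, it is recorded and we are done.
Otherwise Lemma~\ref{lem:progress} supplies an unserved cluster $O$ and a multiset $H$.
In particular $i<k$, and the call reaches step~(2).

For $t=1,\dots,M$ in turn, we try to choose $y_t\in S\cap G_t$, where the target sets are those of $H$.
If the earlier choices succeeded, then Lemmas~\ref{lem:target} and~\ref{lem:progress}(a) give $\rho_C(G_t)\ge\xi$.
If all $M$ choices succeed, then Lemmas~\ref{lem:target} and~\ref{lem:progress}(b) show that $C\cup\{x_M\}$ serves at least $i+1$ clusters, and we move to that child.
Thus a $(1+\eps)$-approximation is recorded unless one of at most $kM$ choices fails.

In the randomized version, take $y_t$ from the $t$-th batch.
This batch is independent of the choices that determine $G_t$.
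It misses $G_t$ with probability at most $1/(2kM)$, so the total failure probability is at most $1/2$.

In the deterministic version, $D$ is a Bregman divergence.
For each fixed $c$, the function $D(p,c)-D(p,p_0)$ is then affine in $p$.
Hence $h_t(p)$ is an affine function of $(p,D(p,p_0))$, with coefficient $1$ on the last coordinate.
So $G_t$ corresponds to a closed halfspace of $\R^{d+1}$, and $S$ meets it by Theorem~\ref{thm:net}.

It remains to bound the time.
We have $M=O(\eps^{-1/\beta})$ and $1/\xi=(2k/\eps)^{O(1)}$.
If every set $S$ has at most $N\ge2$ points, there are at most $2N^{kM}$ calls.
In the randomized version, $N=(2k/\eps)^{O(1)}$ and each call costs $nd\cdot(2k/\eps)^{O(1)}$.
In the deterministic version, $N=(2dk/\eps)^{O(1)}$ and each call costs $n\cdot(2dk/\eps)^{O(d)}$.
\end{proof}

\section{Tightness of the Hypotheses and the Running Time}\label{sec:tight}

We first show that, among measures with the centroid property, the other three hypotheses of~\cite{jks,jky} all describe the same class.

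\begin{theorem}\label{thm:equiv}
Let $D$ have the centroid property.
\begin{enumerate}
\item[(a)] If $D$ is $\beta$-approximately symmetric, then it satisfies the $(2/\beta^2)$-approximate triangle inequality.
For all $\gamma>0$ and $0<\delta<1$, it also has the $(f,\gamma,\delta)$-sampling property with $f=\lceil(8/(\beta\gamma\delta))^{1/\beta}\rceil$.
\item[(b)] If $D$ satisfies the $\alpha$-approximate triangle inequality, then it is $\frac1{4\alpha^2}$-approximately symmetric.
\item[(c)] If $D$ has the $(f,\gamma,\delta)$-sampling property for some $f\ge1$, $\gamma>0$, and $0<\delta<1$, then it is $\frac{1-\delta}{(1+\gamma)f}$-approximately symmetric.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The triangle inequality is Corollary~\ref{cor:triangle}.
For the sampling property, use Lemma~\ref{lem:step} with $H=P$ and independent uniform points $y_t\in P$.
It gives $\E[u_t]\le w_{t-1}\E[u_{t-1}]+r$, so $\E[u_f]\le8fr$ by (\ref{eq:product}).
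Hence
\[
\E[D(\mu,x_f)]\le\frac{8r}{\beta f^\beta}\le\gamma\delta r .
\]
Markov's inequality and the centroid property give the claim.

For the other parts, fix $p,x\in\X$.
Let $Q$ consist of one copy of $p$ and $T-1$ copies of $x$.
Then $\Delta(Q,x)=D(p,x)$ and $\Delta_1(Q)\le\Delta(Q,p)=(T-1)D(x,p)$.

(b) Take $T=\lceil2\alpha\rceil$ and $z=\Gamma(Q)$.
We have $D(p,z)\le\Delta_1(Q)\le2\alpha D(x,p)$.
The centroid property gives $D(z,x)\le D(p,x)/T$. Thus
\[
D(p,x)\le\alpha D(p,z)+\alpha D(z,x)\le2\alpha^2D(x,p)+\tfrac12D(p,x).
\]

(c) Take $T=\lfloor f/(1-\delta)\rfloor+1$.
A sample of $f$ points of $Q$ consists only of copies of $x$ with probability at least $1-f/T>\delta$.
So the center $x$ must satisfy the guarantee of the sampling property, and
\[
D(p,x)\le(1+\gamma)\Delta_1(Q)\le\frac{(1+\gamma)f}{1-\delta}\,D(x,p).\qedhere
\]
\end{proof}

The power of $1/\gamma$ in (a) cannot be reduced.
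Take $D=D_\beta$, and let $P$ consist of the $n$ standard basis vectors of $\R^n$.
Then $\Delta_1(P)\le\Delta(P,0)=n$.
A mean $x$ of $f$ points of $P$ has at most $f$ nonzero coordinates, each at least $1/f$, and they sum to $1$.
So $\Delta(P,x)\ge n(1+\beta f^{-\beta})-2f$.
Letting $n\to\infty$ shows that a sample size valid in all dimensions must satisfy $f\ge(\beta/\gamma)^{1/\beta}$.

We next show that the same power is needed by every algorithm.
Let $\mathrm{GapSAT}(b,\eta)$ be the following problem.
The input is a CNF formula with $\nu$ variables.
Each clause has at most three literals, on distinct variables, and each variable occurs in at least one and at most $b$ clauses.
The task is to distinguish satisfiable formulas from those in which every assignment violates at least an $\eta$ fraction of the clauses.
We use Gap-ETH~\cite{dinur,mr} in the following form: for some constants $b\ge3$ and $\eta,c_0\in(0,1)$, no randomized algorithm solves $\mathrm{GapSAT}(b,\eta)$ in time $O(2^{c_0\nu})$.
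The bound on occurrences follows from the usual form, with linearly many clauses, by the reduction of~\cite{py}.

\begin{theorem}\label{thm:lower}
Assume Gap-ETH, and fix a rational $\beta\in(0,1]$.
There are constants $k_0,c_1,c_2>0$ such that no randomized algorithm computes a $(1+\eps)$-approximation for $D_\beta$ in time $2^{c_2k/\eps^{1/\beta}}$ times a polynomial in the input length.
More precisely, let $k(\nu)$ be any integer function computable in time $\nu^{O(1)}$ with $k_0\le k(\nu)\le\nu$ for large $\nu$.
The statement holds even for algorithms that only handle the pairs $k=k(\nu)$, $\eps=c_1(k/\nu)^\beta$.
\end{theorem}

In the reduction, each of the $k$ clusters is held in place by a group of identical points.
Each variable and each clause may join only a few of these clusters without a penalty.
The cost drops when a clause joins the same cluster as one of its variables.

Take $k_0=8b$ and a formula with $\nu\ge k\ge k_0$ variables and $\ell$ clauses, so that $\nu/3\le\ell\le b\nu$.
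Call the variables and clauses \emph{items}. There are $n_0=\nu+\ell\le4\ell$ of them.
Join each clause by an edge to each of its variables.
The resulting graph has maximum degree at most $b$.

\paragraph{Labels}
Color the variables with $\chi=\lfloor k/2\rfloor\ge4b$ colors, so that variables sharing a clause get different colors and no color is used more than $\lceil2\nu/\chi\rceil$ times.
A greedy coloring achieves this: at each step, at most $2b$ colors are blocked by other variables and fewer than $\chi/2$ colors are full.

For a variable of color $j$, give its positive literal the label $2j-1$ and its negative literal the label $2j$.
The \emph{list} of a variable consists of these two labels.
The list of a clause consists of the labels of its literals.
Each label in $\{1,\dots,k\}$ lies in at most $m=(b+1)\lceil2\nu/\chi\rceil=\Theta(\nu/k)$ lists.

\paragraph{Points}
Define the constants
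\[
\kappa=2^{1+\beta}-2\in(0,2],\qquad\omega=\frac{\kappa\eta}{16}\le1,\qquad A_0=\frac{4(2b+1)}{\beta}.
\]
Since $2^{-\beta}\le1-\beta/2$, we can fix an integer constant $B$ so large that
\begin{equation}\label{eq:B}
12A_0B^{-\beta}\le\omega,\qquad 2b/B\le\omega,\qquad2^{-\beta}(1+1/B)^{1+\beta}\le1-\beta/4 .
\end{equation}
Let $W=Bm$.
Let $\lambda$ be an integer power of two for which $A=\lambda^{1+\beta}W^\beta$ lies in $[A_0,4A_0]$.

There is one coordinate for each label and one for each edge.
The multiset $P$ has two kinds of points.
\begin{itemize}
\item For each label $i\in\{1,\dots,k\}$, it has $W$ copies of $\lambda e_i$. We call them the \emph{anchor} of $i$.
\item For each item, it has one point. This point has value $\lambda$ on the labels in the item's list, value $1$ on the edges at the item, and value $0$ elsewhere.
\end{itemize}
Both $n=kW+n_0$ and $d$ are $O(\nu)$.

For a nonempty cluster $T\subseteq P$, let $s(T)$ be its number of items, $\deg(T)$ the sum of their degrees, and $e(T)$ the number of edges with both ends in $T$.
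Both $\deg(T)$ and $\kappa e(T)$ are at most $b\,s(T)$.
Let $t_i$ be the number of points of $T$ that are nonzero on label $i$.
With $\phi(x)=\sum_jx_j^{1+\beta}$, we have
\[
\Delta_1(T)=\sum_{p\in T}\phi(p)-|T|^{-\beta}\Big(\lambda^{1+\beta}\sum_it_i^{1+\beta}+\deg(T)+\kappa e(T)\Big).
\]
Define the \emph{gain} of $T$ by
\begin{equation}\label{eq:gain}
g(T)=A\sum_it_i\Big(\frac{t_i}{|T|}\Big)^\beta-A|T|+\Big(\frac W{|T|}\Big)^\beta\big(\deg(T)+\kappa e(T)\big)-\deg(T),
\end{equation}
and set $g(\emptyset)=0$.
The cost of any partition of $P$ is then
\begin{equation}\label{eq:cost}
Z-W^{-\beta}\sum_Tg(T),\qquad\text{where } Z=\sum_{p\in P}\phi(p)-W^{-\beta}\big(An+\deg(P)\big).
\end{equation}
The number $Z$ does not depend on the partition.

\begin{lemma}\label{lem:yes}
If the formula is satisfiable, some partition into $k$ clusters has total gain at least $\kappa\ell-\omega n_0$.
\end{lemma}

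\begin{proof}
Fix a satisfying assignment and one true literal in each clause.
Put each variable with the anchor of the label of its true literal.
Put each clause with the anchor of the label of its chosen literal.
The cluster $T$ of anchor $i$ has $t_i=|T|$ and $W\le|T|\le W+m$.
So $(W/|T|)^\beta\ge1-1/B$, and
\[
g(T)\ge\kappa e(T)-2b\,s(T)/B\ge\kappa e(T)-\omega s(T).
\]
Every clause shares a cluster with one of its variables, so $\sum_Te(T)\ge\ell$.
\end{proof}

\begin{lemma}\label{lem:no}
If every assignment satisfies at most $(1-\eta)\ell$ clauses, then every partition into at most $k$ clusters has total gain at most $\kappa(1-\eta)\ell+\omega n_0$.
\end{lemma}

\begin{proof}
By (\ref{eq:cost}), it suffices to consider one optimal partition.
Identical points can be assigned to the same nearest center, so we may assume that no anchor is split.
Add empty clusters until there are exactly $k$.

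Let a nonempty cluster $T$ contain $a$ anchors and $s$ items, so that $|T|=aW+s$.
For the labels whose anchors are outside $T$, the numbers $t_i$ are at most $m$ and sum to at most $3s$.
By (\ref{eq:B}), these labels contribute at most
\[
3As\,(m/|T|)^\beta\le\omega s\,(W/|T|)^\beta
\]
to the first term of (\ref{eq:gain}). There are three cases.

\emph{Case $a=0$.}
Here $g(T)\le(2b+1)s^{1-\beta}W^\beta-As$.
This is at most $(2b+1)W$ if $s\le W$, and at most $0$ if $s>W$.
The bound $(2b+1)W$ also holds for empty clusters.

\emph{Case $a\ge2$.}
Each of the $a$ labels anchored in $T$ has $t_i\le(1+1/B)W$, and $|T|\ge2W$.
By (\ref{eq:B}), these labels contribute at most $AaW(1-\beta/4)$. Hence
\[
g(T)\le-\frac{A\beta}4\,aW-As+\omega s+bs\le-(2b+1)\,aW .
\]

\emph{Case $a=1$.}
Let $i$ be the label anchored in $T$. Then
\[
g(T)\le-A(|T|-t_i)+\omega s+\kappa e(T).
\]
The number $|T|-t_i$ counts the items of $T$ whose lists do not contain $i$.
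Each of them meets at most $b$ edges, and $\kappa b\le A$.
So $g(T)\le\kappa e^*(T)+\omega s$, where $e^*(T)$ counts the edges inside $T$ whose two ends both have $i$ in their lists.

There are $k$ anchors and $k$ clusters.
So the number of clusters with $a=0$ equals the sum of $a-1$ over the clusters with $a\ge2$.
The first two cases therefore contribute at most $0$ in total, and
\[
\sum_Tg(T)\le\kappa\sum_{T:\,a=1}e^*(T)+\omega n_0 .
\]

Now define an assignment.
If a variable lies in a cluster with exactly one anchor, and the label $i$ of that anchor is in its list, make its literal of label $i$ true.
Set the other variables arbitrarily.
Suppose that the edge between a variable $v$ and a clause $K$ is counted by $e^*(T)$, and let $i$ be the label anchored in $T$.
Then $K$ has a literal of label $i$, whose variable has the same color as $v$.
The variables of $K$ have distinct colors, so this is a literal of $v$, and it is true.
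For the same reason, no other edge at $K$ is counted.
Hence $\sum e^*(T)$ is at most the number of satisfied clauses, which is at most $(1-\eta)\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The instance is built in polynomial time and has rational coordinates of $O(\log\nu)$ bits.
Let $\tau=Z-W^{-\beta}(\kappa\ell-\omega n_0)$.
By Lemma~\ref{lem:yes}, a satisfiable formula gives $\Delta_k(P)\le\tau$.
In the other case, Lemma~\ref{lem:no} gives
\[
\Delta_k(P)-\tau\ge W^{-\beta}(\kappa\eta\ell-2\omega n_0)\ge\tfrac12W^{-\beta}\kappa\eta\ell=\Omega\big(\nu\,(k/\nu)^\beta\big).
\]
Also $\tau\le\sum_{p\in P}\phi(p)\le bn_0+3An=O(\nu)$.
So, for a small constant $c_1$ and $\eps=c_1(k/\nu)^\beta$, the quantity $\eps\tau$ is at most $\frac14W^{-\beta}\kappa\eta\ell$.
The cost of a $(1+\eps)$-approximate solution, computed to inverse polynomial precision, then distinguishes the two cases.
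Since $k/\eps^{1/\beta}=c_1^{-1/\beta}\nu$, an algorithm as in the statement with $c_2=c_0c_1^{1/\beta}/2$ would contradict Gap-ETH.
\end{proof}

\section{The $k$-means Problem}\label{sec:kmeans}

The squared Euclidean distance is a Bregman divergence with $\beta=1$.
Theorem~\ref{thm:main}(b) gives the running time $n\cdot2^{\tilde O(k/\eps)}$ as soon as $d=O(k/\eps)$.
Spectral methods are known to reduce $k$-means to this dimension~\cite{cemmp}.
We include the short argument, based on Theorem~\ref{thm:fd}.

\begin{theorem}\label{thm:kmeans}
For $0<\eps\le1$, a deterministic algorithm computes a $(1+\eps)$-approximation for $k$-means on $n$ points of $\R^d$ in time $O(ndk/\eps)+n\cdot2^{\tilde O(k/\eps)}$.
\end{theorem}

\begin{proof}
Let $A$ be the matrix whose rows are the points of $P$, and let $\ell=k+\lceil k/\eps\rceil$.
If $n\le\ell$, set $B=A$. Otherwise compute $B$ by Theorem~\ref{thm:fd}.
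Let $V$ be the row space of $B$, and let $\Pi$ be the orthogonal projection onto $V$.
An orthonormal basis of $V$ and the coordinates of the projected multiset $\Pi P$ can be found in time $O(nd\ell)$.
Run the deterministic version of {\bf Cluster} on $\Pi P$ inside $V$, and output its centers $C\subseteq V$.
Since $\dim V\le\ell$, this takes time $n\cdot2^{\tilde O(k/\eps)}$.

Let $R=A(I-\Pi)$.
Replacing each row of $A$ by its optimal center gives a matrix of rank at most $k$, so $\|A-A_k\|_F^2\le\Delta_k(P)$.
Since $Bx=0$ for $x\perp V$, the spectral norm of $R$ satisfies
\[
\|R\|_2^2\le\frac{\|A-A_k\|_F^2}{\ell-k}\le\frac\eps k\,\Delta_k(P).
\]
Let $O$ range over the optimal clusters, with indicator vectors $\mathbf 1_O\in\R^n$.
Splitting the cost between $V$ and its orthogonal complement gives
\[
\Delta_k(P)=\sum_O\Delta_1(\Pi O)+\|R\|_F^2-\sum_O\frac{\|R^{\top}\mathbf 1_O\|^2}{|O|}
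\ \ge\ \Delta_k(\Pi P)+\|R\|_F^2-k\|R\|_2^2 .
\]
Thus $\Delta_k(\Pi P)+\|R\|_F^2\le(1+\eps)\Delta_k(P)$.
Since $C\subseteq V$,
\[
\Delta(P,C)=\Delta(\Pi P,C)+\|R\|_F^2\le(1+\eps)\big(\Delta_k(\Pi P)+\|R\|_F^2\big)\le(1+\eps)^2\Delta_k(P).
\]
Running the algorithm with $\eps/3$ in place of $\eps$ proves the theorem.
\end{proof}

By Theorem~\ref{thm:lower} with $\beta=1$, under Gap-ETH even a randomized algorithm can improve this exponent by at most a factor of $O(\log(2k/\eps))$.

\begin{thebibliography}{99}

\bibitem{abs}
M.~R. Ackermann, J.~Bl\"omer, and C.~Sohler.
Clustering for metric and nonmetric distance measures.
{\em ACM Trans. Algorithms}, 6(4):59:1--59:26, 2010.

\bibitem{av}
D.~Arthur and S.~Vassilvitskii.
$k$-means++: the advantages of careful seeding.
In {\em SODA}, pages 1027--1035, 2007.

\bibitem{bmdg}
A.~Banerjee, S.~Merugu, I.~S. Dhillon, and J.~Ghosh.
Clustering with Bregman divergences.
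{\em J. Mach. Learn. Res.}, 6:1705--1749, 2005.

\bibitem{bhhj}
A.~Basu, I.~R. Harris, N.~L. Hjort, and M.~C. Jones.
Robust and efficient estimation by minimising a density power divergence.
{\em Biometrika}, 85(3):549--559, 1998.

\bibitem{blss}
J.~Bl\"omer, C.~Lammersen, M.~Schmidt, and C.~Sohler.
Theoretical analysis of the $k$-means algorithm -- a survey.
arXiv:1602.08254, 2016.

\bibitem{bcm}
H.~Br\"onnimann, B.~Chazelle, and J.~Matou\v{s}ek.
Product range spaces, sensitive sampling, and derandomization.
{\em SIAM J. Comput.}, 28(5):1552--1575, 1999.

\bibitem{cm}
B.~Chazelle and J.~Matou\v{s}ek.
On linear-time deterministic algorithms for optimization problems in fixed dimension.
{\em J. Algorithms}, 21(3):579--597, 1996.

\bibitem{cemmp}
M.~B. Cohen, S.~Elder, C.~Musco, C.~Musco, and M.~Persu.
Dimensionality reduction for $k$-means clustering and low rank approximation.
In {\em STOC}, 2015.

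\bibitem{ckss}
V.~Cohen-Addad, Karthik~C.~S., D.~Saulpic, and C.~Schwiegelshohn.
Near-optimal bounds for parameterized Euclidean $k$-means.
arXiv:2603.28268, 2026.

\bibitem{css}
V.~Cohen-Addad, D.~Saulpic, and C.~Schwiegelshohn.
Deterministic clustering in high dimensional spaces: sketches and approximation.
In {\em FOCS}, 2023.

\bibitem{dinur}
I.~Dinur.
Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover.
ECCC Report TR16-128, 2016.

\bibitem{dgds}
M.~J. Donahue, L.~Gurvits, C.~Darken, and E.~Sontag.
Rates of convex approximation in non-Hilbert spaces.
{\em Constr. Approx.}, 13:187--220, 1997.

\bibitem{fms}
D.~Feldman, M.~Monemizadeh, and C.~Sohler.
A PTAS for $k$-means clustering based on weak coresets.
In {\em SoCG}, 2007.

\bibitem{fm}
L.~Forzani and D.~Maldonado.
Properties of the solutions to the Monge--Amp\`ere equation.
{\em Nonlinear Anal.}, 57:815--829, 2004.

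\bibitem{glpw}
M.~Ghashami, E.~Liberty, J.~M. Phillips, and D.~P. Woodruff.
Frequent Directions: simple and deterministic matrix sketching.
{\em SIAM J. Comput.}, 45(5):1762--1792, 2016.

\bibitem{iki}
M.~Inaba, N.~Katoh, and H.~Imai.
Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering.
In {\em SoCG}, pages 332--339, 1994.

\bibitem{jks}
R.~Jaiswal, A.~Kumar, and S.~Sen.
A simple $D^2$-sampling based PTAS for $k$-means and other clustering problems.
{\em Algorithmica}, 70(1):22--46, 2014.

\bibitem{jky}
R.~Jaiswal, M.~Kumar, and P.~Yadav.
Improved analysis of $D^2$-sampling based PTAS for $k$-means and other clustering problems.
arXiv:1401.3685, 2014.

\bibitem{km}
Karthik~C.~S. and D.~Minzer.
Almost optimal lower bounds under Almost ETH for approximating Euclidean $k$-means.
arXiv:2611.14892, 2026.

\bibitem{kovm}
L.~V. Kovalev and D.~Maldonado.
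Mappings with convex potentials and the quasiconformal Jacobian problem.
{\em Illinois J. Math.}, 49(4):1039--1060, 2005.

\bibitem{kss}
A.~Kumar, Y.~Sabharwal, and S.~Sen.
Linear-time approximation schemes for clustering problems in any dimensions.
{\em J. ACM}, 57(2):5:1--5:32, 2010.

\bibitem{mr}
P.~Manurangsi and P.~Raghavendra.
A birthday repetition theorem and complexity of approximating dense CSPs.
In {\em ICALP}, 2017.

\bibitem{mat}
J.~Matou\v{s}ek.
On approximate geometric $k$-clustering.
{\em Discrete Comput. Geom.}, 24(1):61--84, 2000.

\bibitem{py}
C.~H. Papadimitriou and M.~Yannakakis.
Optimization, approximation, and complexity classes.
{\em J. Comput. Syst. Sci.}, 43(3):425--440, 1991.

\bibitem{sturm}
K.-T. Sturm.
Probability measures on metric spaces of nonpositive curvature.
{\em Contemp. Math.}, 338:357--390, 2003.

\end{thebibliography}

\end{document}
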